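\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pC}{\pi_{\mathrm C}}
\newcommand{\pD}{\pi_{\mathrm D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact threshold for hub-driven cooperation in nonlinear public goods games\\ on scale-free hypergraphs of diverging mean hyperdegree}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Simulations indicate that scale-free hypergraphs favor cooperation in nonlinear public goods games, especially when cooperators start on hubs and when different interaction orders share their hubs.
Here, we derive these effects rigorously for pairwise comparison dynamics with accumulated payoffs, at any fixed selection strength, on random hypergraphs with $N$ nodes, exponent $\gamma>2$, and mean hyperdegree $K\gg(\ln N)^2$.
When all orders share their hubs, full cooperation resists rare defectors placed outside the hubs if the payoffs per game satisfy $\pC>q\pD$, and is invaded if $\pC<q\pD$. The factor is $q=e^{-\omega/(\gamma-2)}$, where $\omega=0.2784\ldots$ solves $\omega e^{\omega+1}=1$.
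This gives the critical benefit-to-cost ratio in closed form for any finite mixture of group sizes and nonlinearities.
Above it, for $\gamma\le3$ and $K$ at least a power of $N$, a large enough seed on the hubs fixates with high probability.
We also determine all interior stationary levels of the limiting dynamics, which can form a continuum.
Finally, when the hyperdegrees of different orders are independent in the tails, each order must pass the test on its own, and heterogeneity can then harm cooperation.
\end{abstract}

\maketitle

\section{Introduction}

The survival of costly cooperation depends on who interacts with whom. One of the best known examples is the observation by Santos and Pacheco that cooperation thrives on scale-free networks when players accumulate payoffs over all their games~\cite{sp}. The effect extends to the public goods game (PGG)~\cite{ssp}, and has been traced to the hierarchy of degrees~\cite{gg}.

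Hypergraphs describe group interactions directly~\cite{alvarez,civilini} and accommodate benefits that are nonlinear in the number of contributors~\cite{hauert}. Llabr\'es \textit{et al.}\ recently studied nonlinear PGGs in which two group sizes coexist~\cite{source}. They proved that a well-mixed population has at most two isolated interior fixed points. On scale-free hypergraphs, their simulations showed a different picture. The transition moves to lower benefit-to-cost ratios and can change its nature, several interior states appear, seeding hubs helps while seeding leaves hurts, and positive correlations between the hyperdegrees of different orders lower the threshold.

Analytical conditions for cooperation on general graphs and hypergraphs mostly concern weak selection~\cite{ohtsuki,allen,sheng24,sheng26}. They do not describe hubs at fixed selection strength, whose payoffs are large. The closest earlier work is by Poncela \textit{et al.}~\cite{poncela}, who wrote degree-based mean-field equations for the weak prisoner's dilemma under proportional imitation. They found numerically that cooperation can survive from a seed on the hubs, but not from a uniform one. Degree-based approximations have also been applied to best-shot and coordination games~\cite{cimini}, and cross-order correlations have been analyzed for contagion~\cite{guzman}. To our knowledge, no exact threshold for this hub-driven regime has been published.

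In this work we obtain that threshold for the dynamics of Ref.~\cite{source} when the mean hyperdegree diverges. Defection climbs the hierarchy of hyperdegrees as a front, and the threshold is the point where the front reverses direction. Section~\ref{sec:model} defines the model. Section~\ref{sec:mf} establishes the equation that replaces the replicator equation and analyzes it. Section~\ref{sec:str} treats fixation and inter-order correlations, and Sec.~\ref{sec:disc} discusses the limits of the results. The proofs are in the Appendices.

\section{The model: Nonlinear games on scale-free hypergraphs}
\label{sec:model}

Each of $N$ players cooperates ($s_i=1$) or defects ($s_i=0$), and we write $\bar s_i=1-s_i$. Hyperedge sizes belong to a finite set $\mathcal L$ of orders $\ell\ge2$. In an $\ell$-hyperedge with $n$ cooperators, each cooperator pays $1$ and every member receives $rS_\ell(n)/\ell$, where
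\begin{equation}
S_\ell(n)=1+\delta_\ell+\dots+\delta_\ell^{\,n-1},\qquad S_\ell(0)=0 .
\end{equation}
Here $r>0$ is the benefit-to-cost ratio and $\delta_\ell>0$ is the nonlinearity. The payoff $\Pi_i$ is the sum over the $k_i$ hyperedges that contain $i$.

At rate one, player $i$ picks one of its hyperedges, and then another member $j$ of it, uniformly at random. Thus $j$ is chosen with probability
\begin{equation}
P_{ij}=\frac{W_{ij}}{k_i},\qquad W_{ij}=\sum_{e\ni i,j}\frac1{|e|-1},\qquad W_{ii}=0 .
\end{equation}
Player $i$ copies $j$ with probability $[1+e^{-w(\Pi_j-\Pi_i)}]^{-1}$. The selection strength $w>0$ is arbitrary and fixed.

The hypergraph is static and of Chung--Lu type~\cite{chunglu}. For $\gamma>2$, put $\alpha=\gamma-2$, $\beta=\alpha/(1+\alpha)$, and
\begin{equation}
\nu_i=\Big(\frac iN\Big)^{\beta}-\Big(\frac{i-1}N\Big)^{\beta}.
\end{equation}
Fix fractions $\theta_\ell>0$ with sum one. Independently, each $\ell$-set $e$ carries a Poisson number of hyperedges with mean $(\ell-1)!\,\theta_\ell KN\prod_{i\in e}\nu_i$, so repeated hyperedges are allowed. Node $i$ has about $\theta_\ell d_i$ hyperedges of order $\ell$, where
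\begin{equation}
d_i=KN\nu_i=\beta K\,y_i^{-1/\alpha}. \label{eq:level}
\end{equation}
The hyperdegrees follow a power law with exponent $\gamma$ and mean $K$. Equation~\eqref{eq:level} defines the \emph{level} $y_i$, which lies between $((i-1)/N)^\beta$ and $(i/N)^\beta$. Hubs have small levels, and the level of a random co-player is asymptotically uniform on $(0,1]$. Until Sec.~\ref{sec:corr}, all orders use the same weights, and we say that the hubs are \emph{aligned}.

Throughout we assume
\begin{equation}
N\to\infty,\qquad K/(\ln N)^2\to\infty ,
\end{equation}
with all other parameters fixed. ``With high probability'' (whp) refers to both the hypergraph and the dynamics.

If co-players cooperate independently with probability $x$, the mean payoffs per game are
\begin{subequations}
\begin{align}
\pC(x)&=r\sum_\ell\frac{\theta_\ell}{\ell}\,\mathbb E\,S_\ell(n_\ell+1)-1,\\
\pD(x)&=r\sum_\ell\frac{\theta_\ell}{\ell}\,\mathbb E\,S_\ell(n_\ell),
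\end{align}
\end{subequations}
with $n_\ell\sim\mathrm{Bin}(\ell-1,x)$. Both have positive derivative on $[0,1]$, and $\pD(0)=0$. In a well-mixed population, full defection and full cooperation change stability at $r_{0\mathrm c}$ and $r_{1\mathrm c}$, given by $r_{0\mathrm c}^{-1}=\sum_\ell\theta_\ell/\ell$ and $r_{1\mathrm c}^{-1}=\sum_\ell\theta_\ell\delta_\ell^{\ell-1}/\ell$~\cite{source}.

\section{Mean-field evolutionary dynamics}
\label{sec:mf}

\subsection{The limiting equation}

Let $u(y,t)$ be the fraction of cooperators at level $y$, and $v=1-u$. For $y\in[0,\infty]$, define
\begin{equation*}
U(y)=\int_0^{\min(y,1)}\!\!u,\qquad V(y)=\int_0^{\min(y,1)}\!\!v .
\end{equation*}
Cooperators hold a share $x=U(1)$ of the total hyperdegree, and their density is $\rho=\beta^{-1}\int_0^1u\,y^{1/\alpha}dy$. Note that $\rho$ tends to $0$ or $1$ exactly when $x$ does. Set
\begin{equation}
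\Lambda(x)=\big[\pD(x)/\pC(x)\big]^{\alpha},
\end{equation}
with $\Lambda=\infty$ if $\pC\le0$. By Eq.~\eqref{eq:level}, a defector at level $y'$ earns more than a cooperator at level $y$ when $y'<\Lambda y$. Payoff differences are of order $K$, so the comparison becomes deterministic, which suggests
\begin{equation}
\partial_tv=R_\Lambda[v]\equiv(1-v)\,V(\Lambda y)-v\,U(y/\Lambda), \label{eq:main}
\end{equation}
with $\Lambda=\Lambda(x(t))$. This is the analogue, for our game and update rule, of the equations in Ref.~\cite{poncela}. It is exact in the limit.

\begin{theorem}\label{th:lim}
Let each node $i$ initially cooperate, independently, with probability $u_0(y_i)$, where $u_0$ is a step function with $0<x(0)<1$. Then Eq.~\eqref{eq:main} has a unique solution with this initial value. For every fixed $T$, uniformly on $[0,T]$ and in probability, the fraction of cooperators converges to $\rho(t)$ and $\max_i|(Ps)_i-x(t)|\to0$.
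\end{theorem}

\subsection{Threshold and placement of the seed}

Let $\omega=0.27846\ldots$ be the solution of $\omega e^{\omega+1}=1$, that is, the Lambert function at $1/e$. Define
\begin{equation}
\Lambda_*=e^{\omega}\simeq1.3211,\qquad q=e^{-\omega/(\gamma-2)} .
\end{equation}
To see where these constants come from, take $\Lambda\ge1$. Then $U(y/\Lambda)=y/\Lambda-V(y/\Lambda)$, so
\begin{equation}
R_\Lambda[v]\le V(\Lambda y)-yv/\Lambda . \label{eq:lin}
\end{equation}
The dynamics is bounded by its linearization, as for a Fisher--KPP front~\cite{aw}. A profile $v\propto y^{p-1}$ with $p>0$ blocks the advance of defectors if $\Lambda^{p+1}\le p$. Such a $p$ exists exactly when $\Lambda\le\Lambda_*$, that is, when $\pC\ge q\pD$. At $\Lambda_*$ it equals $1/\omega$.

We consider three seeds with $x(0)=x_0\in(0,1)$, and attach a number $z$ to each:
\begin{itemize}
\item \textbf{Hubs:} $u_0=\mathbf 1\{y\le x_0\}$ and $z=q$. Here $\rho(0)=x_0^{1/\beta}$.
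\item \textbf{Random:} $u_0=x_0$ and $z=1$.
\item \textbf{Leaves:} $u_0=\mathbf 1\{y>1-x_0\}$ and $z=1/q$.
\end{itemize}
The well-mixed payoff difference is replaced by
\begin{equation}
F_z(x)=\pC(x)-z\,\pD(x).
\end{equation}
We also set
\begin{equation}
\underline x=\max\big\{(1-\omega)x_0,\ 1-\omega(x_0^{-1/\omega}-1)\big\},
\end{equation}
which lies in $(0,x_0]$ and tends to $1$ as $x_0\to1$.

\begin{theorem}\label{th:seed}
For each of the three seeds, the solution of Eq.~\eqref{eq:main} has the following properties.

(a) If $\liminf_{t\to\infty}F_z(x(t))>0$, then $x(t)\to1$. If $\limsup_{t\to\infty}F_z(x(t))<0$, then $x(t)\to0$.

(b) Convergence to $1$ requires $F_z(1)\ge0$, and convergence to $0$ requires $F_z(0)\le0$. If neither occurs, $x(t)$ accumulates at a zero of $F_z$.

(c) For the seed on hubs, if $F_q>0$ on $[\underline x,1]$, then $x(t)\ge\underline x$ for all $t$ and $x(t)\to1$.
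\end{theorem}

We have $F_z(0)=r/r_{0\mathrm c}-1$ and $F_q(1)=r/r^*-1$, where
\begin{equation}
\boxed{\ \frac1{r^*}=\sum_\ell\frac{\theta_\ell}{r^*_\ell},\qquad
r^*_\ell=\frac{\ell}{S_\ell(\ell)-q\,S_\ell(\ell-1)}\ } \label{eq:rstar}
\end{equation}
Hence large enough seeds on hubs take over if $r>r^*$, and none does if $r<r^*$. The threshold always lies below $r_{1\mathrm c}$, and tends to it as $\gamma\to\infty$. As $\gamma\to2$, it tends to the ratio at which full cooperation just pays for itself. For the linear single-order game, $r^*=\ell/[\ell-(\ell-1)q]$.

The nature of the transition follows from
\begin{equation}
F_z'(x)=r\sum_\ell\theta_\ell\frac{\ell-1}{\ell}(\delta_\ell-z)\big[1+(\delta_\ell-1)x\big]^{\ell-2}. \label{eq:Fp}
\end{equation}
If all $\delta_\ell\le q$, every seed on hubs, however small, takes over for $r>r^*$. If all $\delta_\ell>q$, every seed on hubs dies out for $r<r^*$. In this second case, for $r^*<r<r_{0\mathrm c}$, large seeds take over while small ones, with $\pC(x_0)\le0$, die out. Games with $q<\delta_\ell<1$ therefore have a continuous transition in well-mixed populations and an abrupt one here.

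\subsection{Interior stationary states}

\begin{theorem}\label{th:stat}
Let $0<x<1$. Equation~\eqref{eq:main} has a stationary solution with $\int_0^1u=x$ if and only if
\begin{equation}
q\,\pD(x)\le\pC(x)\le\pD(x)/q .
\end{equation}
\end{theorem}

Each interior fixed point of the well-mixed game thus widens into an interval of stationary levels, in contrast with the bound of two in Ref.~\cite{source}. By Theorem~\ref{th:seed}, an interior limit must satisfy $\pC=q\pD$, $\pC=\pD$, or $\pC=\pD/q$ for seeds on hubs, at random, or on leaves, respectively. Two different placements can never lead to the same interior level $x$.

\section{Structured populations}
\label{sec:str}

\subsection{Fixation}

Theorems~\ref{th:lim} and~\ref{th:seed} let $N\to\infty$ before $t\to\infty$. In a finite population the hierarchy has a top, and defectors might reach it at a later time. The next result concerns the absorbing state of the finite process.

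\begin{theorem}\label{th:fix}
Let the hubs be aligned, and start from a seed on hubs with $0<x_0<1$.

(a) Suppose that $2<\gamma\le3$ and $K\ge N^{\chi}$ for some $\chi>0$. If $F_q>0$ on $[\underline x,1]$, then whp the process reaches full cooperation by time $N^2$.

(b) If $F_q<0$ on $[0,1]$, then whp the process reaches full defection within time $O(\ln N)$.
\end{theorem}

Whenever $F_q$ is nondecreasing, as for linear and synergistic games, and under the assumptions on $\gamma$ and $K$ in (a), $r^*$ is therefore a sharp threshold for fixation. Below it, defection fixates from every such seed. Above it, cooperation fixates from every large enough one.

\subsection{Inter-order hyperdegree correlations}
\label{sec:corr}

We now let order $\ell$ use the permuted weights $\nu_{\sigma_\ell(i)}$, which preserves the hyperdegree distribution of each order. We assume that the empirical law of the rank vectors $(\sigma_\ell(i)/N)_\ell$ converges to the law of a vector $(Q_\ell)_\ell$. The orders are \emph{tail independent} if
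\begin{equation}
\mathbb P(Q_\ell\le t,\ Q_m\le t)=o(t)\quad\text{as }t\to0,\quad \ell\ne m . \label{eq:tail}
\end{equation}
This includes independent ranks, two maximally anticorrelated orders, and Gaussian copulas with correlations below one.

To compare structures, perturb full cooperation by letting each node of expected hyperdegree at most $MK$ defect independently with probability $\eps\in(0,1)$. We call full cooperation \emph{resistant} if, for all $M,\eta>0$, all small enough $\eps$, and every fixed $T$, the defectors' share of the total hyperdegree whp stays below $\eta$ up to time $T$. We call it \emph{invadable} if there are $M,\eta>0$ such that, for every $\eps$, this share whp exceeds $\eta$ before some time $T(\eps)$.

\begin{theorem}\label{th:corr}
(a) With aligned hubs, full cooperation is resistant for $r>r^*$ and invadable for $r<r^*$.

(b) With tail independent orders, it is invadable for $r<\max_\ell r^*_\ell$.
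\end{theorem}

Alignment gives a weighted harmonic mean of the single-order thresholds, whereas tail independence gives at least their maximum. An aligned hub can offset its losses in one game with its gains in another. Without alignment, defection climbs through the hubs of the least favorable order. The bound in (b) is the same for all tail independent couplings, which is consistent with the plateau at negative correlations reported in Ref.~\cite{source}.

Table~\ref{tab} evaluates the results for the game simulated there. By Eq.~\eqref{eq:Fp}, $F_q$ is increasing in all three rows. At $\gamma=3$ the last entry exceeds $r_{1\mathrm c}$. Scale-free hypergraphs with tail independent orders can thus destabilize full cooperation that is stable in a well-mixed population.

\begin{table}[t]
\caption{\textbf{Thresholds for two- and three-player games} with $\theta_3=0.25$, $\delta_2=0.5$, $\delta_3=1.5$. For comparison, $r_{0\mathrm c}=2.182$ and $r_{1\mathrm c}=2.667$. By Theorem~\ref{th:fix}(a), $r\ge r_{5\%}$ suffices for fixation from $\rho(0)=0.05$ on hubs.}
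\label{tab}
\begin{ruledtabular}
\begin{tabular}{ccccc}
$\gamma$&$q$&$r^*$&$r_{5\%}$&$\max_\ell r^*_\ell$\\ \hline
2.1&0.062&1.084&1.44&1.391\\
2.5&0.573&1.602&2.03&2.157\\
3.0&0.757&1.935&2.16&2.692
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Discussion}
\label{sec:disc}

On scale-free hypergraphs with aligned hubs and diverging mean hyperdegree, holding the hubs is worth an exact factor $e^{\omega/(\gamma-2)}$ in payoff per game. This one factor determines the threshold, the change in the nature of the transition, the range of stationary levels, and the asymmetry between hubs and leaves.

The factor is not specific to public goods. The proof of Theorem~\ref{th:lim} uses only bounded payoffs per game, $\pC'>0$, and $\pD>0$ on $(0,1]$. It therefore covers the weak prisoner's dilemma of Refs.~\cite{sp,poncela} under our update rule, where $\pC=x$ and $\pD=bx$. By Lemma~\ref{lem:front} below, every seed on hubs takes over in the limiting dynamics if $b\le e^{\omega/(\gamma-2)}$, and dies out otherwise.

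Several questions remain. The simulations in Ref.~\cite{source} have mean hyperdegree $8$, where a hub also shapes its own neighborhood. That effect vanishes in our limit, so Table~\ref{tab} is not a quantitative prediction for those data. We have identified the possible interior limits, but have not proved convergence to them or stability of the stationary profiles. Finally, Theorem~\ref{th:corr}(b) is only a lower bound on the threshold, since nodes of moderate hyperdegree might cause further instabilities.

\appendix

\section{The front and the proof of Theorem~\ref{th:seed}}
\label{app:front}

\emph{Existence and uniqueness.} Both rates in Eq.~\eqref{eq:main} lie in $[0,1]$. Hence $u\ge u_0e^{-t}$, $v\ge v_0e^{-t}$, and $0<x(t)<1$. While $\pC(x)>0$, the right-hand side is locally Lipschitz in the supremum norm. When $\pC(x)\le0$, the equation reads $\partial_tu=-(1-x)u$, so $\dot x=-x(1-x)<0$ and this regime persists. The solution is therefore global and unique. Moreover, $x$ is continuously differentiable, and $\pC(x(t))$ has at most one zero, which is simple.

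\emph{Comparison.} The operator $R_\Lambda$ is nondecreasing in $\Lambda$. For profiles with values in $[0,1]$, at a point where $v\ge\tilde v$,
\begin{equation}
R_\Lambda[v]-R_\Lambda[\tilde v]\le\|(v-\tilde v)_+\|_\infty . \label{eq:comp}
\end{equation}
By Gronwall's inequality, a subsolution that starts below a supersolution stays below it. The equation is also invariant under exchanging $u$ with $v$ and $\Lambda$ with $1/\Lambda$.

We first build a subsolution from a complex characteristic root, a device from the theory of spreading speeds~\cite{aw,diekmann}.

\begin{lemma}\label{lem:hump}
For every $\Lambda_0>\Lambda_*$ there are $\Lambda_1\in(\Lambda_*,\Lambda_0)$ and a continuous $\phi\ge0$, positive exactly on an interval $(y_*,1)$ with $y_*>0$, such that
\begin{equation}
\int_0^{\Lambda_1y}\phi\ \ge\ y\phi(y)/\Lambda_1\qquad\text{for all }y>0. \label{eq:hump}
\end{equation}
\end{lemma}

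\begin{proof}
For small $\vartheta>0$, define $L>0$ by $Le^L=(\vartheta/\sin\vartheta)e^{-\vartheta\cot\vartheta}$. The right-hand side exceeds $1/e$ and tends to it as $\vartheta\to0$, so $\Lambda_1=e^L\in(\Lambda_*,\Lambda_0)$. The number $p=(\vartheta\cot\vartheta+\mathrm i\vartheta)/L$ has positive real part and satisfies $\Lambda_1^{p+1}=p$. Hence
\begin{equation*}
f(y)=-\mathrm{Im}\,y^{p-1}=y^{\mathrm{Re}\,p-1}\sin\big[(\vartheta/L)\ln(1/y)\big]
\end{equation*}
satisfies Eq.~\eqref{eq:hump} with equality. Put $y_*=e^{-\pi L/\vartheta}$ and $\phi=f\,\mathbf 1_{(y_*,1)}$. The equality at $y_*/\Lambda_1$ gives $\int_0^{y_*}f<0$, and $f\le0$ on $[1,\Lambda_1]$. For $y\in(y_*,1)$, replacing $f$ by $\phi$ therefore increases the integral. For other $y$ the inequality is trivial.
\end{proof}

In the rest of this Appendix and in the next, $p=1/\omega$, so that $\Lambda_*^{p+1}=p$.

\begin{lemma}\label{lem:front}
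Let $v$ solve Eq.~\eqref{eq:main} with a given function $\Lambda(t)\in[0,\infty]$.

(i) Suppose that $v_0$ vanishes near $y=0$ and $\Lambda$ is bounded on bounded time intervals. Then $Z=\int_0^1v\,y^{-p-1}dy$ is finite, and $\dot Z\le-\omega(1-x)$ whenever $\Lambda\le\Lambda_*$. If $\Lambda\le\Lambda_*$ eventually, then $x\to1$.

(ii) If $\inf v_0>0$ and eventually $\Lambda\ge\Lambda_0>1$, then $x\to0$.

(iii) If $x(0)<1$ and eventually $\Lambda\ge\Lambda_0>\Lambda_*$, then $x\to0$.
\end{lemma}

\begin{proof}
(i) If $\Lambda\le M$ on $[0,T]$, then $\partial_tv\le V(My)$. This gives $v\le C_ny^{n-1}e^{M^nt}$ for every $n\ge1$, so $Z$ is finite and can be differentiated under the integral. For $1\le\Lambda\le\Lambda_*$, Fubini's theorem gives
\begin{multline}
\int_0^1\Big[V(\Lambda y)-\frac{yv}{\Lambda}\Big]\frac{dy}{y^{p+1}}\\
=\int_0^1v\Big[\Big(\frac{\Lambda^p}p-\frac1\Lambda\Big)y^{-p}-\frac1p\Big]dy\le-\omega\int_0^1v . \label{eq:fub}
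\end{multline}
Together with $R_\Lambda\le R_{\Lambda_*}$ and Eq.~\eqref{eq:lin}, this bounds $\dot Z$. If the bound holds eventually, $1-x$ is integrable and Lipschitz, so it tends to zero.

(ii) We may take $\Lambda_0$ finite. At any finite time, $v$ is bounded below by a positive constant, and constants are subsolutions for $R_{\Lambda_0}$. The solution with fixed $\Lambda_0$ that starts from a stationary subsolution increases to a stationary profile $v_\infty$, and $\liminf_tv\ge v_\infty$. For finite $\Lambda\ge1$, stationarity reads
\begin{equation}
v=\mathcal Tv\equiv\frac{V(\Lambda y)}{V(\Lambda y)+U(y/\Lambda)}, \label{eq:T}
\end{equation}
and the denominator is at least $y/\Lambda$. In particular $v_\infty$ is continuous. With $\mu=\inf v_\infty>0$, Eq.~\eqref{eq:T} gives $\mu\ge\mu/[\mu+(1-\mu)/\Lambda_0]$. This forces $\mu=1$.

(iii) Shift time so that $\Lambda\ge\Lambda_0$ always. If $V(y',t)>0$, it remains positive, and $\partial_tv\ge V(y')-2v$ on $[y'/\Lambda_0,1]$. So at time $t+1$, $v$ is bounded below on that interval and $V(y'/\sqrt{\Lambda_0})>0$. Iterating from $y'=1$, at some time $v$ is bounded below on $[y_*,1]$.

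Let $\phi_\lambda(y)=\eps\phi(y/\lambda)$ for $0<\lambda\le1$. Equation~\eqref{eq:hump} is invariant under dilations, so
\begin{equation*}
R_{\Lambda_0}[\phi_\lambda]\ge y\phi_\lambda\Big[\frac{1-\eps\|\phi\|_\infty}{\Lambda_1}-\frac1{\Lambda_0}\Big].
\end{equation*}
Fix $\eps$ so small that the bracket is positive and $v\ge\phi_1$ at some time. As in (ii), we obtain a continuous stationary $v_\infty\ge\phi_1$ with $\liminf_tv\ge v_\infty$.

Suppose that $v_\infty\ge\phi_\lambda$. Equality at a point where $\phi_\lambda>0$ would give $0=R_{\Lambda_0}[v_\infty]\ge R_{\Lambda_0}[\phi_\lambda]>0$, by Eq.~\eqref{eq:comp}. At the two ends of the support, $v_\infty>0$ by Eq.~\eqref{eq:T}. The set of $\lambda$ with $v_\infty\ge\phi_\lambda$ is therefore open and closed in $(0,1]$, so it is all of $(0,1]$. Thus $v_\infty\ge\eps\|\phi\|_\infty$ near $y=0$. By Eq.~\eqref{eq:T}, $\inf v_\infty>0$, and $v_\infty=1$ as in (ii).
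\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seed}]
Since $\pD$ is bounded, $\liminf F_z>0$ implies $\limsup\Lambda<z^{-\alpha}$, and $\limsup F_z<0$ implies $\liminf\Lambda>z^{-\alpha}$. For the three seeds, $z^{-\alpha}$ equals $\Lambda_*$, $1$, and $1/\Lambda_*$. The function $1/\Lambda$ is always bounded on bounded intervals. So is $\Lambda$ when $\liminf F_z>0$, because the regime $\pC\le0$ is then never entered. Part (a) now follows from Lemma~\ref{lem:front}. We use (i) and (iii) for hubs, their mirror images for leaves, and (ii) and its mirror image for the random seed. Part (b) follows from (a) by continuity.

For (c), the profile $\tilde v=\min\{1,(y/x_0)^{p-1}\}$ lies above $v_0$, and $R_{\Lambda_*}[\tilde v]\le0$. This is clear where $\tilde v=1$, and follows from Eq.~\eqref{eq:lin} elsewhere. As long as $F_q(x(t))\ge0$, we thus have $v\le\tilde v$, which gives $x\ge(1-\omega)x_0$. We also have $1-x\le Z(t)\le Z(0)=\omega(x_0^{-1/\omega}-1)$. Hence $x\ge\underline x$, and $F_q(x(t))$ cannot reach zero. Lemma~\ref{lem:front}(i) gives $x\to1$.
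\end{proof}

\section{Proof of Theorem~\ref{th:stat}}

The stated condition is $1/\Lambda_*\le\Lambda(x)\le\Lambda_*$. It is necessary by Lemma~\ref{lem:front}(iii) and its mirror image. If $\Lambda(x)=1$, the constant profile is stationary. By symmetry, it remains to treat a fixed $\Lambda\in(1,\Lambda_*]$.

Fix $\eps\in(0,1)$. Given $\mu\in[0,1]$ and a continuous $f:[\eps,1]\to[0,1]$, let $v=\mu$ on $(0,\eps)$ and $v=f$ on $[\eps,1]$. Map $f$ to $\mathcal Tv$ restricted to $[\eps,1]$, and map $\mu$ to the point of $[0,1]$ closest to $\mu+1-x-\int_0^1v$. This map is continuous, and $\mathcal Tv$ has a Lipschitz constant on $[\eps,1]$ that does not depend on $v$. Schauder's theorem gives a fixed point.

If $\mu=0$ at the fixed point, then $yv/\Lambda\le V(\Lambda y)$ everywhere, and Eq.~\eqref{eq:fub} forces $v=0$. If $\mu=1$, Eq.~\eqref{eq:T} shows that $u$ vanishes successively below $\eps,\Lambda\eps,\Lambda^2\eps,\dots$, so $v=1$. In both cases $\mu$ is mapped to $1-x\ne\mu$, a contradiction. Hence $0<\mu<1$, and so $\int_0^1v=1-x$.

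As $\eps\to0$, these profiles are eventually equicontinuous on each compact subset of $(0,1]$. By dominated convergence, a subsequential limit satisfies $v=\mathcal Tv$ and $\int_0^1v=1-x$. \qed

\section{Proof of Theorem~\ref{th:lim}}
\label{app:lim}

Below, $c$ and $C$ are positive constants independent of $N$. We use Bernstein's bound $2\exp[-\eps^2/(2\sigma^2+2R\eps/3)]$ on the probability of a deviation $\eps$. It holds for sums over a Poisson process with terms bounded by $R$ and variance at most $\sigma^2$. It also holds for the running maximum of a martingale with jumps bounded by $R$ and predictable quadratic variation at most $\sigma^2$~\cite{freedman}.

A bounded number of independent samples from $\nu$ are distinct, and avoid any two given nodes, with probability $1-O(\nu_1)$, where $\nu_1=N^{-\beta}$. Hence
\begin{equation}
\mathbb EW_{ij}=[1-O(\nu_1)]\,d_i\nu_j,\qquad i\ne j. \label{eq:EW}
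\end{equation}
Since $d_i\ge\beta K$, whp every node has $[1+o(1)]\theta_\ell d_i$ hyperedges of order $\ell$, and
\begin{equation}
\max_{ij}P_{ij}\le\zeta\equiv C\Big(\nu_1+\frac{\ln N}K\Big)=o\Big(\frac1{\ln N}\Big).
\end{equation}

\emph{Independent players.} We use the standard coupling for propagation of chaos~\cite{sznitman}. Let $\hat s_i$ be independent two-state chains with $\hat s(0)=s(0)$. They switch to cooperation at rate $U(y_i/\Lambda)$ and to defection at rate $V(\Lambda y_i)$, evaluated along the solution. Then $\mathbb E\hat s_i(t)=u(y_i,t)$, and $u(\cdot,t)$ is piecewise continuous. Chebyshev's inequality on a finite grid gives
\begin{equation*}
\sum_j\nu_j\hat s_j(t)\mathbf 1\{y_j<y\}=U(y,t)+o(1)
\end{equation*}
whp. This is uniform in $y$ and $t\le T$, by monotonicity in $y$ and because the rates are at most one. Likewise, the mean of $\hat s(t)$ converges uniformly to $\rho(t)$.

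The path $\hat s$ is independent of the hypergraph and whp visits $O(N)$ configurations. Condition on it, and apply Bernstein's bound with a union bound. Whp, uniformly in $i$, $y$, and $t\le T$,
\begin{subequations}\label{eq:loc}
\begin{align}
\sum_jP_{ij}\mathbf 1\{y_j<y\}&=\min(y,1)+o(1), \label{eq:loca}\\
\sum_jP_{ij}\hat s_j(t)\mathbf 1\{y_j<y\}&=U(y,t)+o(1).
\end{align}
\end{subequations}
In the same way, node $i$ would earn $d_i[\pC(x(t))+o(1)]$ as a cooperator against $\hat s(t)$, and $d_i[\pD(x(t))+o(1)]$ as a defector.

\emph{Coupling.} While $s_j=\hat s_j$, let them switch together at the smaller of their two rates. Let $E_j(t)$ indicate that they have differed by time $t$, and put $\mathcal E(t)=\max_i(PE)_i$. At most a fraction $C\mathcal E$ of the hyperedges of any node contain a co-player with $E_j=1$. Thus $\Pi_i/d_i$ is within $\Delta-K^{-1/2}$ of $\pC$ or $\pD$, according to the strategy of $i$, where $\Delta=C\mathcal E+o(1)$.

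Suppose that $\Delta\le\frac12\min_{t\le T}\pD(x(t))$, and put
\begin{equation*}
h_\pm=\Big[\frac{(\pC\pm\Delta)_+}{\pD\mp\Delta}\Big]^\alpha,\qquad h_-\le\frac1\Lambda\le h_+ .
\end{equation*}
Consider a cooperator $i$ and a defector $j$. If $y_i<h_-y_j$, then $\Pi_i-\Pi_j\ge\beta\sqrt K$. If $y_i>h_+y_j$, then $\Pi_j-\Pi_i\ge\beta\sqrt K$. So the imitation probability is within $o(1)$ of its limiting value unless the two levels lie in the wedge $h_-y'\le y\le h_+y'$. The area of this wedge in the unit square is at most
\begin{equation*}
h_+-h_-\le g(t)\Delta,\qquad g(t)=C\big(1+|\pC(x(t))|^{\alpha-1}\big).
\end{equation*}
For $\alpha<1$, this follows by separating the cases $\Delta\le|\pC|/2$ and $\Delta>|\pC|/2$. The function $g$ is integrable on $[0,T]$, because a zero of $\pC(x(t))$ is simple.

By Eqs.~\eqref{eq:loc}, node $j$ decouples at a rate at most $\mathcal E+o(1)$ plus the lengths of the two sections of the wedge at $y_j$. Each length is a difference of bounded monotone functions of $y_j$. By Eq.~\eqref{eq:loca}, its average with weights $P_{ij}$ is the area of the wedge plus $o(1)$. The drift of $(PE)_i$ is therefore at most $Cg(t)[\mathcal E+o(1)]$. For larger $\Delta$ this bound is trivial.

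The martingale part of $(PE)_i$ has jumps at most $\zeta$ and predictable quadratic variation at most $\zeta T$. Whp it is $o(1)$ for all $i$. Gronwall's inequality gives $\mathcal E(T)=o(1)$. Finally, symmetry of $W$ gives $\sum_jk_jE_j=\sum_ik_i(PE)_i=o(KN)$, so only $o(N)$ nodes have decoupled. \qed

The proof also shows that whp, up to time $T$, every $\Pi_i/d_i$ is within $o(1)$ of $\pC(x(t))$ or $\pD(x(t))$.

\section{Proof of Theorem~\ref{th:fix}}

\emph{Part (b).} Here $x(t)\to0$ and $\pC(0)=F_q(0)<0$. For small $\eta$, the condition $\|Ps\|_\infty\le\eta$ implies that every cooperator earns at most $-cK$, while defectors never earn less than zero. By Theorem~\ref{th:lim}, the condition holds whp at some fixed time $T$. It persists until a defector becomes a cooperator, which happens at total rate at most $Ne^{-cK}$. Meanwhile, each cooperator switches at rate at least $1/2$. Whp none is left at time $T+3\ln N$.

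\emph{Part (a).} Choose $\bar\Lambda\in(1,\Lambda_*)$ with $\Lambda(x)<\bar\Lambda$ on $[\underline x,1]$. For a small $c_0>0$, call a configuration \emph{regular} if $\Pi_i-\Pi_j\ge c_0K$ for every cooperator $i$ and defector $j$ with $y_i<y_j/\bar\Lambda$. By Theorem~\ref{th:seed}(c) and Appendix~\ref{app:lim}, the process is whp regular up to any fixed time. There is also $\eta_1\in(0,1)$ such that whp every configuration with $\|P\bar s\|_\infty\le\eta_1$ is regular.

Put $f_{ij}=\mathbf 1\{y_i\ge y_j/\bar\Lambda\}$ and $g_{ij}=\mathbf 1\{y_j<y_i/\bar\Lambda\}$, so that $g_{ij}\le f_{ij}$. In a regular configuration, the generator $\mathcal A$ of the process satisfies
\begin{align}
\mathcal A\bar s_i&\le\sum_jP_{ij}\big(f_{ij}s_i\bar s_j-g_{ij}\bar s_is_j\big)+e^{-cK}\nonumber\\
&\le\sum_jP_{ij}\big(f_{ij}\bar s_j-g_{ij}\bar s_i\big)+e^{-cK}. \label{eq:gen}
\end{align}

\emph{Step 1: two properties of the hypergraph.} Fix $0<p_1<p_2$ with $\bar\Lambda^{p+1}<p$ for $p=p_1,p_2$. Values near $1/\omega$ will do. Whp, for both exponents and all $j>\ln N$,
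\begin{subequations}\label{eq:sums}
\begin{align}
\sum_iW_{ij}f_{ij}\,y_i^{-p-1}&\le[1+o(1)]\,d_j\,\bar\Lambda^py_j^{-p}/p,\\
\sum_iW_{ij}\,g_{ji}&\ge[1-o(1)]\,d_j\,y_j/\bar\Lambda .
\end{align}
\end{subequations}
For the expectations, this follows from Eq.~\eqref{eq:EW} and Riemann sums, since $\nu_i=O(y_i/i)$ and $f_{ij}=1$ requires $i\ge cj$. After multiplying the first line by $y_j^{p+1}$, each hyperedge contributes $O(1)$ to either sum. Both right-hand sides are then of order $d_jy_j$, and $d_jy_j\ge\beta K$ because $\alpha\le1$. Bernstein's bound gives Eqs.~\eqref{eq:sums}.

Next, there is a fixed integer $m\ge2$ such that whp
\begin{equation}
(P^m)_{ij}\le2k_j/(KN)\qquad\text{for all }i,j. \label{eq:mix}
\end{equation}
For sums of independent symmetric $N\times N$ matrices, Bernstein's bound holds in operator norm with an extra factor $N$, where $\sigma^2$ is the norm of the sum of the variances~\cite{tropp}. It extends to Poisson sums by Bernoulli approximation. The matrix $(W_{ij}/\sqrt{d_id_j})$ is a sum over hyperedges of matrices $X_e$ with $\|X_e\|\le(\beta K)^{-1}$ and $X_e^2\preceq(\beta K)^{-1}\mathrm{diag}(\mathbf 1_{i\in e}/d_i)$. Hence $\sigma^2\le(\beta K)^{-1}$. By Eq.~\eqref{eq:EW}, its mean is within $O(\nu_1)$ of $(\sqrt{\nu_i\nu_j})$.

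Since $K\ge N^\chi$, the matrix $(W_{ij}/\sqrt{k_ik_j})$ is whp within $N^{-c}$ of a matrix of rank one. It has the eigenvector $(\sqrt{k_i})$ with eigenvalue one, so its other eigenvalues have modulus at most $N^{-c}$. Therefore $|(P^m)_{ij}-k_j/\sum_lk_l|\le\sqrt{k_j/k_i}\,N^{-cm}$, which gives Eq.~\eqref{eq:mix} for large $m$.

\emph{Step 2: a supermartingale.} Define
\begin{equation*}
Z_p=\frac1{KN}\sum_ik_i\,y_i^{-p-1}\bar s_i ,
\end{equation*}
an analogue of the additive martingale of a branching random walk~\cite{biggins}. Let $\tau$ be the first time at which the configuration is not regular or a node $j\le\ln N$ defects. Before $\tau$, as long as a defector exists, Eqs.~\eqref{eq:gen} and~\eqref{eq:sums} give, for $p=p_1,p_2$,
\begin{equation*}
\mathcal AZ_p\le-c\sum_j\nu_jy_j^{-p}\bar s_j+N^Ce^{-cK}\le-c'/N .
\end{equation*}
So $Z_p(t\wedge\tau)$ is a nonnegative supermartingale, and $Z_p(0)\le C$. This has three consequences.

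First, the expected time until $\tau$ or full cooperation is $O(N)$. It thus suffices to show that whp $\tau>N^2$.

Second, a defector $j\le\ln N$ contributes at least $cy_j^{-p}/j\ge N^{c}$ to $Z_p$. By the maximal inequality, whp no such node defects at time $\tau$. In particular, whp $\tau$ exceeds any fixed $T$.

Third, fix $\eps,\eta>0$. We have $Z_{-1}(T)=1-x(T)+o(1)$, while $Z_{p_2}(T\wedge\tau)$ is bounded in probability, uniformly in $T$. H\"older's inequality gives $Z_{p_1}\le Z_{-1}^{1-a}Z_{p_2}^a$ with $a=(p_1+1)/(p_2+1)$. For all large fixed $T$, it follows that $Z_{p_1}(T)\le\eps\eta$ with probability at least $1-\eps-o(1)$. Since $Z_{-1}\le Z_{p_1}$, the maximal inequality yields
\begin{equation}
\mathbb P\Big(\sup_{T\le t\le\tau}Z_{-1}(t)>\eta\Big)\le2\eps+o(1). \label{eq:glob}
\end{equation}

\emph{Step 3: from global to local control.} Put $\eta_{n+1}=\eta_n^2/64$. Choose $T$ so that Eq.~\eqref{eq:glob} holds with $\eta=\eta_m/2$ and so that $1-x(T)<\eta_m/2$. By Theorem~\ref{th:lim}, whp $\|P^n\bar s(T)\|_\infty\le\eta_m/2$ for all $n\ge1$. Let $\tau'$ be the first time after $T$ at which $\|P^n\bar s\|_\infty>\eta_n$ for some $1\le n\le m$. On $[T,\tau')$ the configuration is regular.

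Fix $i$ and $n<m$, and let $Y=(P^n\bar s)_i$. By Eq.~\eqref{eq:loca}, nodes with $y_j<\eta_n/4$ have mass $\eta_n/4+o(1)$ in each row of $P^n$. All other nodes have $\sum_lP_{jl}g_{jl}\ge\eta_n/8$, because $\bar\Lambda<2$. On $[T,\tau')$, Eq.~\eqref{eq:gen} therefore gives
\begin{equation*}
\mathcal AY\le\eta_{n+1}-\frac{\eta_n}8\Big(Y-\frac{\eta_n}4\Big)+o(1).
\end{equation*}
This is at most $-\eta_{n+1}/2$ when $Y\ge\eta_n/2$.

The jumps of $Y$ are at most $\zeta$, and the sum of their squares times their rates is at most $\zeta$. Take $a'=\eta_{n+1}/2$ and use $e^t\le1+t+t^2$ for $|t|\le1$. The drift of $e^{a'Y/\zeta}$ is then nonpositive when $Y\ge\eta_n/2$, and at most $CNe^{a'\eta_n/(2\zeta)}$ otherwise. Hence $Y$ exceeds $\eta_n$ during $[T,\tau'\wedge N^2]$ with probability at most $CN^3e^{-a'\eta_n/(2\zeta)}$. The sum of these bounds over $i$ and $n$ tends to zero.

Suppose now that $\tau\wedge\tau'\le N^2$. If $\tau<\tau'$, the configuration at $\tau$ is regular, so a node $j\le\ln N$ defects, which whp does not occur. If $\tau'\le\tau$, a bound is violated at time $\tau'$. For $n<m$ this has probability $o(1)$. For $n=m$ it has probability at most $2\eps+o(1)$, by Eqs.~\eqref{eq:mix} and~\eqref{eq:glob}. Since $\eps$ is arbitrary, whp $\tau>N^2$. \qed

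\section{Proof of Theorem~\ref{th:corr}}

\emph{Part (a).} The initial profile is $v_0=\eps\mathbf 1\{y\ge(\beta/M)^\alpha\}$, where we measure expected hyperdegree by $d_i$. The case $M\le\beta$ is trivial, so let $M>\beta$. If $r>r^*$, then $\Lambda(x)<\Lambda_*$ near $x=1$. Since $Z(0)=O(\eps)$, Lemma~\ref{lem:front}(i) and continuity give $1-x(t)\le Z(t)\le Z(0)$ for all $t$ when $\eps$ is small. If $r<r^*$, then $\Lambda\ge\Lambda_0>\Lambda_*$ on some interval $[1-2\eta,1]$, and Lemma~\ref{lem:front}(iii) forces $x(t)$ to leave it. Theorem~\ref{th:lim} transfers both conclusions to the process.

\emph{Part (b).} Fix $\ell$ with $r<r_\ell^*$. Let $a$ and $b>0$ be the payoffs of a cooperator and of a defector in an $\ell$-player game whose other members cooperate. Then $a<qb$. Choose $\Lambda_0>\Lambda_*$ with $\Lambda_0^{1/\alpha}a<b$, and take $\Lambda_1$, $\phi$, and $y_*$ from Lemma~\ref{lem:hump}. We choose small constants $\iota$, $\lambda$, and $\eta$, in this order, before letting $N\to\infty$. Terms written $o(\lambda)$ refer to $\lambda\to0$.

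\emph{Types.} Put $\kappa_m(i)=N\nu_{\sigma_m(i)}$, and let $y_i$ now denote the level of $i$ in order $\ell$. Whp, node $i$ has $[1+o(1)]K\theta_m\kappa_m(i)$ hyperedges of order $m$. The vectors $\kappa(i)$ converge in law to $\kappa_m=\beta Q_m^{-1/(1+\alpha)}$. The type of a co-player in order $m$ has the limiting law $\mu_m=\kappa_m\,d\mathbb P$. Under $\mu_\ell$ the level is uniform.

Let $H=\lambda^{-1/\alpha}$. For fixed $A,A'>0$ and $m\ne\ell$,
\begin{subequations}
\begin{align}
\mu_m(\|\kappa\|_\infty>AH)&=O(\lambda), \label{eq:t1}\\
\mu_\ell(\kappa_\ell\le AH,\ \kappa_m>A'H)&=o(\lambda). \label{eq:t2}
\end{align}
\end{subequations}
The first bound follows from $\mathbb P(\|\kappa\|_\infty>t)\le Ct^{-1-\alpha}$. For any $\epsilon>0$, the second quantity is at most
\begin{equation*}
\epsilon H\,\mathbb P(\kappa_m>A'H)+AH\,\mathbb P(\kappa_\ell>\epsilon H,\ \kappa_m>A'H),
\end{equation*}
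which is $O(\epsilon\lambda)+o(\lambda)$ by Eq.~\eqref{eq:tail}.

\emph{Mixing.} Bernstein's bound and a union bound over $4^N$ pairs show that whp, for all sets of nodes $I$ and $J$,
\begin{equation}
\sum_{i\in I,j\in J}\Big[\frac{W_{ij}}{KN}-\frac1{N^2}\sum_m\theta_m\kappa_m(i)\kappa_m(j)\Big]=o(1). \label{eq:cut}
\end{equation}
Take any configuration in which defectors hold a share at most $\eta$ of the total hyperdegree. Call $i$ typical if $(P\bar s)_i\le2\eta/\min_m\theta_m$. Applying Eq.~\eqref{eq:cut} to the atypical nodes and the defectors shows that the former have total hyperdegree $o(KN)$. The payoff of a typical node is within $O(\eta k_i)$ of its payoff among cooperators.

Let $G$ be the set of nodes with $y_j\in(\lambda,\lambda/y_*)$ and $\kappa_m(j)\le\iota H$ for all $m\ne\ell$. On $G$, $\kappa_\ell$ is of order $H$. For small $\iota$ and $\eta$, a typical defector $j\in G$ earns at least $cK$ more than a typical cooperator $i$ in each of two cases:
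\begin{itemize}
\item $y_i\ge y_j/\Lambda_0$ and $\kappa_m(i)\le\iota H$ for all $m\ne\ell$;
\item $\|\kappa(i)\|_\infty\le AH$, where $A$ is a small constant independent of $\iota$ and $\lambda$.
\end{itemize}

\emph{Growth.} Let $\psi(y)=y^{-2}\phi(\lambda/y)$. It is supported on $[\lambda,\lambda/y_*]$, and $\|\psi\|_\infty=O(\lambda^{-2})$. For $j\in G$, Eq.~\eqref{eq:hump} gives
\begin{equation*}
I_j\equiv\int_{y_j/\Lambda_1}^1\!\psi=\frac1\lambda\int_0^{\Lambda_1\lambda/y_j}\!\phi\ \ge\max\Big\{\frac{y_j\psi(y_j)}{\Lambda_1},\frac c\lambda\Big\}.
\end{equation*}
Consider $\Psi=(KN)^{-1}\sum_{j\in G}k_j\psi(y_j)\bar s_j$. Its drift is a sum over pairs of nodes, with weights $W_{ij}/(KN)$ and bounded coefficients. Atypical nodes contribute $o(1)$. For typical nodes, we bound the imitation probabilities by indicators of the two cases above. Their boundaries have limiting measure zero, so a fine partition of the types and Eq.~\eqref{eq:cut} allow us to replace $W$ by its mean. This gives
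\begin{equation*}
\mathcal A\Psi\ge\frac{\theta_\ell}N\sum_{j\in G}\kappa_\ell(j)\,\bar s_j\,\big[B_j-\psi(y_j)D_j\big]-o(1),
\end{equation*}
where
\begin{align*}
B_j&=I_j-[o(\lambda)+O(\eta)]\,\|\psi\|_\infty,\\
D_j&=y_j/\Lambda_0+o(\lambda)+O(\iota\lambda).
\end{align*}
The gain $B_j$ counts cooperators $i\in G$ with $y_i\ge y_j/\Lambda_1$ that copy $j$ through order $\ell$. Its corrections remove nodes outside $G$, by Eq.~\eqref{eq:t2}, and nodes that already defect. In the loss $D_j$, the first two terms bound the rate at which $j$ copies a cooperator through order $\ell$, again by Eq.~\eqref{eq:t2}. The last term covers the other orders, which carry a fraction $O(\iota)$ of the hyperedges of $j$, by Eq.~\eqref{eq:t1}.

The bracket is thus at least
\begin{equation*}
\frac1\lambda\Big[c\Big(1-\frac{\Lambda_1}{\Lambda_0}\Big)-O(\iota)-\frac{o(\lambda)}\lambda-O\Big(\frac\eta\lambda\Big)\Big],
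\end{equation*}
which is positive for our choice of constants. Hence $\mathcal A\Psi\ge c_1\Psi-o(1)$ while the defectors' share is at most $\eta$.

Choose $M$ so that all nodes of $G$ have expected hyperdegree at most $MK$. Then whp $\Psi(0)\ge c_2\eps$. The martingale part of $\Psi$ has variance $O(T/N)$ on $[0,T]$. If the share stayed at most $\eta$ up to time $T$, we would whp have $\Psi(T)\ge\frac12c_2\eps e^{c_1T}$. For large $T$, this contradicts $\Psi\le2\|\psi\|_\infty$. \qed

\end{document}
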